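# Near-Optimal Competitive Algorithms for Peak-Aware Energy Scheduling with Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online energy scheduling with a rechargeable battery and a local generator, when the bill has both real-time volume charges and a peak charge. Optimal competitive ratios are known when either the battery or the peak charge is absent. We give a deterministic algorithm for the joint problem with competitive ratio

$$c(\beta)=\Big(1+W\Big(-\frac{1-\beta}{e-\beta}\Big)\Big)^{-1},$$

where $\beta$ is the minimum price divided by the generation cost and $W$ is the Lambert function. The ratio does not depend on the peak price, the battery size, its rate limits, or the horizon. We prove that it is within 4% of optimal for every $\beta$, and within 0.9% as $\beta\to0$, even among randomized algorithms. We also give a learning-assisted algorithm whose consistency–robustness trade-off is order-optimal for small $\beta$, and bound its cost in terms of the prediction error.

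## 1 Introduction

Large electricity customers pay for the energy they draw and, separately, for their highest draw in the billing cycle. A battery can lower both charges, but the two uses conflict. Charging quickly at a low price sets a peak that cannot be undone. Charging slowly may leave the battery empty when it is needed.

Competitive analysis has treated the two halves of this problem separately. Without a battery, peak-aware scheduling splits into independent ski-rental problems, one for each layer of demand [12]. Lee, Hajiesmaili, and Li [7] added machine learning predictions to this setting. They named two future directions: including storage, and expressing the guarantee in terms of prediction error. Without a peak charge, battery control is online inventory management, whose optimal ratio is also known [5, 11].

Neither method covers the joint problem. A battery moves demand between layers, so the layers are no longer independent. Inventory algorithms buy in bursts, so their peak cost is uncontrolled. This paper determines the competitive ratio of the joint problem to within a few percent and addresses both directions of [7].

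**Summary of contributions.** First, we propose LRS, a deterministic $c(\beta)$-competitive algorithm. Its ratio equals the optimal inventory ratio after the relative price range is stretched by the ski-rental constant $e/(e-1)$. To our knowledge, this is the first nontrivial competitive guarantee that covers a rechargeable battery, online demand, online prices, and a peak charge together.

Second, we prove a lower bound that is within 4% of $c(\beta)$ for every $\beta$. It shows that the joint problem is strictly harder than inventory management.

Last, we propose $\lambda$RS, a learning-assisted algorithm that takes constant time per slot. Its consistency $\gamma$ and robustness $\alpha$ satisfy $(\gamma-1)(\alpha-1)\le 3(1-\beta)/(2\beta)$. We prove that $(\gamma-1)(\alpha-1)\ge(1-\beta\gamma)^2/(2\beta)$ is necessary for $\gamma<1/\beta$.

## 2 Problem Formulation and Existing Algorithms

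**Problem statement.** The billing cycle has slots $t=1,\dots,T$. Slot $t$ reveals a demand $d(t)\ge0$ and a grid price $p(t)\in[p^{\min},p_g]$. The scheduler then draws $v(t)\ge0$ from the grid and $u(t)\ge0$ from a generator of unit cost $p_g$. We scale prices so that $p_g=1$ and $p^{\min}=\beta\in(0,1)$. The peak price is $p_m>0$.

A slot may also reveal a cheaper local source, from which one can take $o(t)\in[0,C_o(t)]$ at price $p_o(t)\in[\beta,1]$. Our lower bounds do not use this source. The generator is uncapacitated until the end of Section 3. Our algorithms always have $u(t)\le d(t)$, so a generator that can carry the load suffices.

The battery is lossless and has capacity $B$. Its charge and discharge limits $\rho_c,\rho_d\in[0,\infty]$ may vary with $t$. Let $r(t)$ be its *deficit*, the energy missing from a full charge, with any initial value $r(0)\in[0,B]$. Put

$$\mathrm{lo}(r)=(r-\rho_c)^+,\qquad \mathrm{hi}(r)=\min\{B,\ r+\rho_d\}.$$

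The problem is

$$
\begin{aligned}
\min\quad &\sum_t\big[p(t)v(t)+p_o(t)o(t)+u(t)\big]+p_m\max_t v(t)+r(T)\\
\text{s.t.}\quad & r(t)=r(t-1)+d(t)-v(t)-o(t)-u(t),\\
&\mathrm{lo}(r(t-1))\le r(t)\le \mathrm{hi}(r(t-1)).
\end{aligned}
$$

The term $r(T)$ prices the energy missing at the end of the cycle at the generation cost.

An algorithm is $c$-competitive if $\mathrm{ALG}\le c\cdot\mathrm{OPT}$ on every input, with no additive constant. The problem is convex, so the expected schedule of a randomized algorithm is feasible and costs no more than its expected cost. Lower bounds therefore need only consider deterministic algorithms.

Let $D(t)=r(0)+\sum_{\tau\le t}d(\tau)$ and $D=D(T)$. The *shortfall* of a schedule is $\sum_t u(t)+r(T)$. Let $H(q)$ be its shortfall plus all grid and local-source energy that it buys at prices above $q$. Purchases and shortfall sum to $D$, so a schedule with peak $M$ costs

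$$p_mM+\beta D+\int_\beta^1H(q)\,dq. \tag{1}$$

**Summary of prior work.**

*Peak charge without storage.* Zhang et al. [12] obtain the optimal ratios $2-\beta$ (deterministic, with integral decisions) and $e/(e-1+\beta)$ (randomized). The algorithm $\lambda$BED of [7] is $(1+\lambda)$-consistent and $(1+(1-\beta)/\lambda)$-robust. Pareto optimality is studied in [8].

*Storage without a peak charge.* Englert et al. [5] and Yang et al. [11] obtain the optimal ratio

$$c_0(\beta)=\big(1+W(-(1-\beta)/e)\big)^{-1}.$$

The latter work includes rate limits. Throughout, $W$ is the principal branch.

*Storage with only a peak objective.* Bar-Noy et al. [1] assume that the largest demand is known in advance. Mo et al. [9] give optimal algorithms for a battery that is never recharged.

*Peak-aware one-way trading.* The closest work is by Bibbens et al. [2]. They buy one known quantity by a known deadline, under online prices and a peak charge. With $\kappa=p^{\max}/(p^{\min}+p_m/T)$, they prove an upper bound of $2\sqrt\kappa$ and a lower bound of $\sqrt\kappa/(2\sqrt3)$, as well as an order-optimal trade-off with advice. Their model has no online demand and no generator. Their bounds use the horizon and are not implied by ours.

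## 3 Online and Learning-Assisted Algorithms

Both algorithms use a *greedy step*. Given a deficit $h$ and an offer of $x\ge0$ units, it sets

$$k=\max\{h+d(t)-x,\ \mathrm{lo}(h)\},\qquad h^{\rm new}=\min\{k,\ \mathrm{hi}(h)\}.$$

It accepts $h+d(t)-k\in[0,x]$ of the offer and generates $k-h^{\rm new}\in[0,d(t)]$. The following proposition bounds its shortfall, and remains valid if extra energy lowers $k$.

**Proposition 1.** *Let $h(t)\in[0,B]$ satisfy $h(0)=r(0)$ and*

$$k(t)\le\max\{h(t-1)+d(t)-x(t),\ \mathrm{lo}(h(t-1))\},\qquad h(t)=\min\{k(t),\mathrm{hi}(h(t-1))\}.$$

*Let $r^*$ be any deficit path from $r(0)$ that obeys the battery limits. Then*

$$\sum_t\big(k(t)-h(t)\big)+h(T)\le r^*(T)+\sum_t b(t),\qquad b(t)=\big(d(t)-x(t)-r^*(t)+r^*(t-1)\big)^+.$$

*Proof.* Let $\delta(t)=(h(t)-r^*(t))^+$. It suffices to prove

$$k(t)-h(t)+\delta(t)\le\delta(t-1)+b(t)$$

and sum over $t$. Both terms in the upper bound on $k(t)$ are at most $r^*(t)+\delta(t-1)+b(t)$. This settles the case $h(t)\ge r^*(t)$.

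Otherwise $\delta(t)=0$ and $h(t)<B$. If $h(t)=k(t)$, we are done. If not, $k(t)>h(t)=h(t-1)+\rho_d\ge \mathrm{lo}(h(t-1))$. Hence $k(t)-h(t)\le d(t)-x(t)-\rho_d\le b(t)$. ∎

If $r^*$ comes from a feasible schedule for the same demands, then $b(t)=(v^*(t)+o^*(t)+u^*(t)-x(t))^+$.

### 3.1 LRS: A Deterministic Algorithm

Layered Reservation Scheduling (LRS) averages a continuum of virtual copies of the system, each with its own reservation price. Averaging over reservation prices comes from one-way trading [4], and layers come from [12]. Growing capacity from savings follows randomized and primal-dual ski rental [3, 6]. The new step is to layer the *unserved energy* instead of the demand, to let it move between layers, and to share each layer's capacity among all the copies.

Define $\omega(c)=\int_0^1(1-e^{-s/c})\,ds=1-c(1-e^{-1/c})$. Let $c>1$ be the unique root of

$$(1-1/e)(c-1)\beta=(1-\beta)\,\omega(c). \tag{2}$$

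Rearranging gives $(1/c-1)e^{1/c-1}=-(1-\beta)/(e-\beta)$, so $c=c(\beta)$.

Copy $s\in[0,1]$ has the reservation price

$$q(s)=1-(1-\beta)e^{-s/c},\qquad\text{so that}\quad 1-q(s)=c\,q'(s).$$

Put $a=(c-1)\beta/e$ and $G(\sigma)=a+\int_\sigma^1(q(s)-\beta)\,ds$. By (2), $G(0)=ea$. We can therefore define a continuous nondecreasing function $y$ by

$$y\big(c\,p_m\ln(G(\sigma)/a)\big)=1-\sigma\quad(0\le\sigma\le1),\qquad y(L)=1\quad(L\ge c\,p_m).$$

Copy $s$ keeps two nonincreasing functions $h_s,f_s$ of a layer height $\ell\ge0$. The value $h_s(0)$ is its deficit and $f_s(0)$ is its generator output so far. This unserved energy is assigned to layers, and $h_s(\ell),f_s(\ell)$ are the parts assigned above $\ell$. Initially $h_s\equiv r(0)$ and $f_s\equiv0$. The *load* of layer $\ell$ is

$$L(\ell)=-\int_0^1(1-q(s))\,(f_s+h_s)'(\ell)\,ds .$$

A layer with load $L$ may serve a fraction $y(L)$ of the copies from the grid. Below, $|\cdot|$ denotes Lebesgue measure.

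> **Algorithm 1: LRS, in slot $t$**
>
> 1. For each $s$, let $x_s=C_o(t)\mathbf 1[p_o(t)\le q(s)]$ and $\chi_s=\mathbf 1[p(t)\le q(s)]$. Set
> $$\tilde k_s(\ell)=\max\{h_s(\ell)+d(t)-x_s-\chi_s\ell,\ \mathrm{lo}(h_s(\ell))\}.$$
> Let $A(\ell)$ be the set of $s$ for which $\chi_s=1$ and the first term is strictly larger.
> 2. For each $\ell$, set
> $$L_0(\ell)=-\int_0^1(1-q)(f_s+\tilde k_s)'(\ell)\,ds-\int_{A(\ell)}(1-q)\,ds .$$
> Let $\sigma(\ell)$ be the least $\sigma\in[0,1]$ such that
> $$|A(\ell)\cap(\sigma,1]|\le y\Big(L_0(\ell)+\int_{A(\ell)\cap[0,\sigma]}(1-q)\,ds\Big).$$
> 3. Let $E_s=\{\ell: s\in A(\ell),\ s>\sigma(\ell)\}$. Set
> $$k_s(\ell)=\tilde k_s(\ell)-|E_s\cap(\ell,\infty)|,\quad h_s^{\rm new}=\min\{k_s,\mathrm{hi}(h_s)\},\quad f_s^{\rm new}=f_s+k_s-h_s^{\rm new}.$$
> 4. Copy $s$ uses $v_s=|E_s|$, $o_s=h_s(0)+d(t)-\tilde k_s(0)$, and $u_s=k_s(0)-h_s^{\rm new}(0)$. Output the averages of these over $s$.

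**Theorem 1.** *LRS is $c(\beta)$-competitive for every peak price, battery, initial charge, and horizon. The ratio $c=c(\beta)$ satisfies*

$$(c-1)\Big(c+\frac13\Big)\le\frac{e}{2(e-1)}\cdot\frac{1-\beta}{\beta}.$$

**Remarks.** (1) Deleting the factor $1-1/e$ from (2) gives the equation for $c_0(\beta)$. So in this guarantee the peak charge, however large, only multiplies the relative price range $(1-\beta)/\beta$ by $e/(e-1)$. (2) If the final deficit is not billed, the theorem gives $\mathrm{ALG}\le c\,\mathrm{OPT}+cB$, the form of guarantee used in [11].

*Sketch of the proof.* No load ever exceeds $c\,p_m$. If the optimum has peak $M$, its peak charge therefore pays for the unserved energy below layer $M$. By Proposition 1, its volume charge pays for the unserved energy above $M$. A convex potential of the loads shows that our own peak charge is at most $aD$ plus what the copies save by buying below their reservation prices. Appendix A gives the details.

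### 3.2 A Lower Bound for All Algorithms

**Theorem 2.** *Suppose that for every $p_m$, $B$, and $T$ there is a $c$-competitive algorithm, possibly randomized. Then*

$$(c-1)\Big(c+\frac59\Big)\ge\frac{150}{193}\cdot\frac{1-\beta}{\beta}.$$

*Hence the infimum $c^*(\beta)$ of such $c$ satisfies $c^*(\beta)\le c(\beta)<1.04\,c^*(\beta)$ for every $\beta$, and $\limsup_{\beta\to0}c(\beta)/c^*(\beta)<1.009$.*

**Remarks.** (1) The constants in Theorems 1 and 2 are $0.7909\ldots$ and $0.7772\ldots$ (2) Inequality (3) below gives $(c_0-1)(c_0+1/3)\le(1-\beta)/(2\beta)$, so $c^*(\beta)>c_0(\beta)$ for every $\beta$. Some values follow.

| $\beta$ | Peak charge only [12] | Storage only [5, 11] | Both, lower bound | Both, LRS |
|---|---|---|---|---|
| 0.5 | 1.23 | 1.30 | 1.40 | 1.44 |
| 0.2 | 1.42 | 1.89 | 2.15 | 2.23 |
| 0.1 | 1.49 | 2.55 | 2.98 | 3.08 |
| 0.01 | 1.57 | 7.40 | 9.03 | 9.21 |

*Sketch of the proof.* The adversary sends steady demand at the lowest price. At any time it may stop the demand and let the price fall slowly from $1$. This threat limits the peak that the algorithm can afford, and the limit tightens as its unserved energy grows. A weighted sum of these limits shows that too much energy remains unserved. Appendix B gives the details.

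### 3.3 $\lambda$RS: A Learning-Assisted Algorithm

Now suppose that a black box suggests $(\hat v(t),\hat o(t),\hat u(t))$ in each slot, and that these suggestions form a feasible schedule of cost $\mathrm{ADV}$. An algorithm is *$\gamma$-consistent* if $\mathrm{ALG}\le\gamma\,\mathrm{ADV}$ always holds. It is *$\alpha$-robust* if $\mathrm{ALG}\le\alpha\,\mathrm{OPT}$ always holds.

As in [7, 10], a parameter $\lambda\in(0,1]$ sets the trust in the advice. Let $\zeta=\sqrt{3(1-\beta)/(2\beta)}$ and define

$$\varepsilon_1=\lambda\zeta,\qquad \varepsilon_2=\zeta/\lambda,\qquad q_i=\beta\Big(1+\frac{2\varepsilon_i}3\Big),\qquad g_i=\frac{\beta\varepsilon_i}{3p_m}\quad(i=1,2).$$

As in [2], we take the larger of a safe purchase and a budget-limited version of the advice. Here both budgets grow with the cumulative demand.

> **Algorithm 2: $\lambda$RS, in slot $t$**
>
> 1. Set the grid offer to $\max\big\{g_1D(t)\,\mathbf 1[p(t)\le q_1],\ \min\{\hat v(t),g_2D(t)\}\,\mathbf 1[p(t)\le q_2]\big\}$.
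> 2. Set the local offer to $\max\big\{C_o(t)\,\mathbf 1[p_o(t)\le q_1],\ \hat o(t)\,\mathbf 1[p_o(t)\le q_2]\big\}$.
> 3. Make a greedy step on their sum, and split the accepted amount within the two offers.

**Theorem 3.** *(a) $\lambda$RS is $\gamma$-consistent and $\alpha$-robust with*

$$\gamma=1+\lambda\zeta,\qquad \alpha=\min\Big\{1+\frac\zeta\lambda,\ \frac1\beta+\frac{\zeta}{3\lambda}\Big\}.$$

*Thus $(\gamma-1)(\alpha-1)=\frac{1-\beta}{2\beta}\min\{3,\,2\gamma-1\}$.*

*(b) If consistency $\gamma<1/\beta$ and robustness $\alpha$ are achievable for all $p_m,B,T$, then*

$$(\gamma-1)(\alpha-1)\ge\frac{(1-\beta\gamma)^2}{2\beta}.$$

*(c) Given forecasts $\hat d\ge0$ and $\hat p\in[\beta,1]^T$, with the other inputs known, the advice can be chosen so that*

$$\mathrm{ALG}\le\min\{\gamma(\mathrm{OPT}+\eta),\ \alpha\,\mathrm{OPT}\},\qquad \eta=\|d-\hat d\|_1+2D\|p-\hat p\|_\infty .$$

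**Remarks.** (1) As $\beta\to0$, the products in (a) and (b) agree within a factor $3+o(1)$ for all $\lambda$. The factor tends to $1$ if also $\gamma\to1$. (2) Without storage, $\lambda$BED has $(\gamma-1)(\alpha-1)=1-\beta$. Storage therefore worsens the trade-off by a factor of order $1/\beta$.

*Sketch of the proof.* Capping the grid draw at $gD(t)$ loses at most $M/(2g)$ units against any schedule of peak $M$. We apply this once to the optimum and once to the advice. Appendix C gives the details.

**Extending the algorithms to a small or absent generator.** Suppose the only local supply is a generator of capacity $C\ge0$, as in [7]. Treat it as the local source, with price $1$. Introduce an uncapacitated virtual generator of unit cost $1+p_m$, and draw its output from the grid, which costs no more. Append one slot with no demand, no rate limits, and unlimited local supply at price $1$.

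The virtual optimum is at most the real one, and our real cost is at most our virtual cost. Theorems 1 and 3(a) therefore hold with $\beta$ replaced by $\beta/(1+p_m)$. This gives a competitive ratio of $O(\sqrt{(1+p_m)/\beta})$.

For $p_m\ge1$, this order cannot be improved. Take $C=0$, $B=n$, $r(0)=0$, no rate limits, and constant price $\beta$. Send unit demand for $n$ slots. If the demand stopped after slot $t$, the optimum would tend to $\beta t$ as $T\to\infty$. So a $c$-competitive algorithm has $v(t)\le c\beta t/p_m+o(1)$.

Now send a demand of $n$ in slot $n+1$. This forces a peak of at least $r(n)\ge n-c\beta n(n+1)/(2p_m)-o(1)$, while $\mathrm{OPT}\le p_m+2\beta n$. Hence

$$c\ge\frac{n}{1+\beta(n^2+5n)/(2p_m)}.$$

Taking $n=\lceil\sqrt{2p_m/\beta}\,\rceil$ gives $c=\Omega(\sqrt{p_m/\beta})$.

## 4 Concluding Remarks and Future Directions

With a generator that can carry the load, the optimal ratio of peak-aware scheduling with storage lies between $c(\beta)/1.04$ and $c(\beta)$. Its exact value remains open. The lower bounds use large peak prices and long horizons, and they do not rule out better ratios with an additive term proportional to $B$. LRS keeps a continuum of states, and we make no claim about its running time; $\lambda$RS with $\lambda=1$ attains the same order in constant time per slot. Conversion losses and generator ramp limits are natural next steps.

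## A Detailed Proof of Theorem 1

**Step 1: constants.** For $x=1/c\in(0,1]$, the alternating series for $e^{-x}$ gives

$$1-\frac x3+\frac{x^2}{12}-\frac{x^3}{60}\le 2c\,\omega(c)\le1-\frac x3+\frac{x^2}{12}.$$

The right side times $1+x/3$ equals $1-(x^2-x^3)/36\le1$. The left side times $1+3x/8$ equals $1+(x-x^2)/24+7x^3/480-x^4/160\ge1$. Hence

$$\frac1{c+3/8}\le2\,\omega(c)\le\frac1{c+1/3}\qquad\text{for all }c\ge1. \tag{3}$$

Together with (2), this proves the inequality in the theorem.

Put

$$\mu=\frac{a}{\int_0^1(1-q)\,ds}=\frac{\omega(c)}{(e-1)(1-\omega(c))}.$$

Since $\omega(c)\le3/8$, we have $0<\mu<1$. For $L<c\,p_m$ and $\tau=1-y(L)$, differentiating the definition of $y$ gives

$$p_m\,y'(L)=\frac{G(\tau)}{c\,(q(\tau)-\beta)}. \tag{4}$$

This increases with $L$ and equals $\mu$ at $L=0$. Therefore

$$z(L)=p_m\,y(L)-\mu L$$

is convex and nondecreasing on $[0,c\,p_m]$, with $z(0)=0$.

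**Step 2: feasibility and the evolution of loads.** We show by induction that $h_s$ and $f_s$ are nonnegative, Lipschitz, and nonincreasing. Every operation in Algorithm 1 preserves joint measurability in $(s,\ell)$. Statements about derivatives hold almost everywhere, and on the null set of exceptional layers we take $\sigma(\ell)=1$.

Fix a slot and a copy, and drop their indices. Call $\ell$ *active* if $s\in A(\ell)$. This means that $\chi=1$ and

$$\ell<\min\{h(\ell),\rho_c\}+d-x.$$

Since $h$ is nonincreasing, the active layers form a bounded interval $[0,\bar\ell)$, possibly empty. On it, $\tilde k'=h'-1$. Off it, $\tilde k$ is a nondecreasing 1-Lipschitz function of $h$. Thus

$$0\le-\tilde k'-\mathbf 1[\ell\text{ is active}]\le-h'. \tag{5}$$

Since $k'=\tilde k'+\mathbf 1_E$ and $E\subseteq[0,\bar\ell)$, both $k$ and $h^{\rm new}$ are nonincreasing. Next,

$$f^{\rm new}-f=\max\{(k-B)^+,\ (k-h-\rho_d)^+\}.$$

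If $\chi=0$, the second term is the constant $(d-x-\rho_d)^+$. If $\chi=1$, then $k-h$ is nonincreasing up to $\bar\ell$ and nonpositive from $\bar\ell$ on. In both cases $f^{\rm new}$ is nonincreasing.

For active $\ell$ we have $\bar\ell=\min\{h(\bar\ell),\rho_c\}+d-x\le\min\{h(\ell),\rho_c\}+d-x$. Therefore

$$k(\ell)\ge h(\ell)+d-x-\bar\ell\ge\mathrm{lo}(h(\ell)).$$

For inactive $\ell$ we have $k=\tilde k\ge\mathrm{lo}(h)$. So $\mathrm{lo}(h)\le h^{\rm new}\le\mathrm{hi}(h)$, which completes the induction.

At $\ell=0$, the deficit changes by $d-v_s-o_s-u_s$, with $0\le o_s\le x$ and $0\le u_s\le d$. Each copy is therefore feasible, and so is their average.

Write $A_0=A(\ell)\cap[0,\sigma(\ell)]$ and $A_1=A(\ell)\cap(\sigma(\ell),1]$. From (5) and $f^{\rm new}+h^{\rm new}=f+k$,

$$0\le L_0\le L,\qquad L^{\rm new}=L_0+\Delta,\qquad \Delta=\int_{A_0}(1-q)\,ds. \tag{6}$$

The choice of $\sigma(\ell)$ gives $|A_1|\le y(L^{\rm new})$.

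**Step 3: each layer pays for its own growth.** We claim that in every slot, with $p=p(t)$, almost every layer satisfies

$$L^{\rm new}\le c\,p_m,\qquad z(L^{\rm new})-z(L)\le\int_{A_1}\big(q-p+\mu(1-q)\big)\,ds. \tag{7}$$

Initially $L=0$. The integrand is nonnegative on $A_1$, since $q\ge p$ there. If $|A_0|=0$, then $L^{\rm new}\le L$, and (7) follows by induction.

Suppose $|A_0|>0$. Then $\sigma=\sigma(\ell)>0$ and $q(\sigma)>p$. By minimality of $\sigma$ and continuity,

$$Y:=|A_1|=y(L^{\rm new})\le1-\sigma<1.$$

In particular $L^{\rm new}<c\,p_m$. Put $\tau=1-Y\ge\sigma$. On $A_0$ we have $p\le q\le q(\sigma)$, and $1-q=cq'$, so

$$\Delta\le c\,(q(\sigma)-p).$$

Let $\psi=\int_0^Y\big(1-(1-\mu)e^{-s/c}\big)ds\ge0$. For any $\xi\in[0,1-Y]$ and any real $\pi$, the exponential form of $q$ gives

$$\int_\xi^{\xi+Y}\big(q-\pi+\mu(1-q)\big)\,ds=Y(q(\xi)-\pi)+(1-q(\xi))\psi. \tag{8}$$

We have $a=\mu\int_0^1(1-q)\,ds$ and $c(q(\tau)-\beta)=\int_0^\tau(1-q)\,ds$. So (4) and (8) give

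$$z'(L^{\rm new})=\frac{\int_\tau^1(q-\beta+\mu(1-q))\,ds}{c(q(\tau)-\beta)}=\frac Yc+\frac{(1-q(\tau))\psi}{c(q(\tau)-\beta)} .$$

Since $z$ is convex and nondecreasing, (6) gives $z(L^{\rm new})-z(L)\le z'(L^{\rm new})\Delta$. Using $q(\sigma)-p\le q(\tau)-\beta$ and $q(\sigma)\le q(\tau)$,

$$z'(L^{\rm new})\Delta\le Y(q(\sigma)-p)+(1-q(\sigma))\psi=\int_\sigma^{\sigma+Y}\big(q-p+\mu(1-q)\big)\,ds .$$

The integrand increases with $s$ because $\mu<1$, and $A_1\subseteq(\sigma,1]$ has measure $Y$. This proves (7).

**Step 4: the peak charge.** Define the total savings

$$\mathrm{SAV}=\sum_t\int_0^1(q(s)-p(t))\,v_s(t)\,ds,$$

a sum of nonnegative terms. Fix $t$, and let $L,h_s,f_s$ denote the state after slot $t$. By Fubini's theorem,

$$p_mv(t)=p_m\int_0^\infty|A_1(\ell)|\,d\ell\le\int_0^\infty p_m\,y(L)\,d\ell=\mu\int_0^\infty L\,d\ell+\int_0^\infty z(L)\,d\ell .$$

The first integral on the right is at most $\int_0^1(1-q)(f_s+h_s)(0)\,ds$. By (7), the second is at most

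$$\sum_{t'\le t}\int_0^1\big(q-p(t')+\mu(1-q)\big)v_s(t')\,ds .$$

Energy balance gives $(f_s+h_s)(0)+\sum_{t'\le t}v_s(t')\le D$. Therefore

$$p_m\max_tv(t)\le aD+\mathrm{SAV}. \tag{9}$$

**Step 5: comparison with the optimum.** Let $\Lambda_s=f_s+h_s$ after slot $T$. Copy $s$ has shortfall $\Lambda_s(0)$ and buys the remaining $D-\Lambda_s(0)$ units at prices at most $q(s)$. So the cost of LRS, apart from its peak charge, is at most

$$\int_0^1\big[qD+(1-q)\Lambda_s(0)\big]ds-\mathrm{SAV}.$$

Adding (9), and using $a+\int_0^1q\,ds=\beta+G(0)=c\beta$, gives

$$\mathrm{ALG}\le c\beta D+\int_0^1(1-q)\Lambda_s(0)\,ds .$$

Let an optimal schedule have peak $M$ and function $H$. Apply Proposition 1 to the sequences $h_s(M)$ and $k_s(M)$, with offers $x_s+\chi_sM$. These offers cover every grid and local-source purchase that the optimum makes at a price at most $q(s)$. Hence $\Lambda_s(M)\le H(q(s))$. Finally, by (7),

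$$\int_0^1(1-q)\Lambda_s(0)\,ds=\int_0^ML\,d\ell+\int_0^1c\,q'(s)\Lambda_s(M)\,ds\le c\,p_mM+c\int_\beta^1H(q)\,dq .$$

By (1), $\mathrm{ALG}\le c\,\mathrm{OPT}$. ∎

## B Detailed Proof of Theorem 2

Fix positive integers $j,K$. Set $n=j+K$, $p_m=(1-\beta)K$, $B=n$, and $r(0)=0$, with no rate limits and no local source. All inputs below are padded to a common horizon by slots with zero demand and price $1$. Put

$$g=\frac{(c-1)\beta}{1-\beta},\qquad \tilde c=c+\frac38 .$$

The *base input* has $d(t)=1$ and $p(t)=\beta$ for $t\le n$. For a deterministic $c$-competitive algorithm on this input, define

$$m_t=\max_{\tau\le t}v(\tau),\qquad R_t=t-\sum_{\tau\le t}v(\tau)\in[0,t],\qquad F_t=p_mm_t+\beta t+(1-\beta)R_t .$$

**Step 1: the base input.** Here $\mathrm{ALG}\ge F_n$ and $\mathrm{OPT}\le p_m+\beta n$. So $Km_n+R_n\le cK+gn$. Also $R_n\ge R_j+K-Km_n$. Hence

$$R_j\le(c-1)K+g(j+K). \tag{10}$$

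**Step 2: falling prices.** Fix $t\le j$ and stop the demand after slot $t$. Let the price then fall from $1$ to $\beta$ in $N$ equal steps, with each price held for $N$ slots. Let $Z(x)$ be the sum of $(1-p)v$ over the slots of this descent with price $p\ge x$.

Consider the input in which the descent is cut off after the prices at least $x$. There $\mathrm{ALG}\ge F_t-Z(x)$. Refilling evenly at the last price shows $\mathrm{OPT}\le xt+(1+p_m)t/N$. Hence

$$Z(x)\ge F-cxt,\qquad\text{where }F=F_t-c(1+p_m)t/N .$$

In the full descent, the algorithm buys at most $R_t$. Use the identity $\frac1{1-p}=\frac1{1-\beta}+\int_\beta^p\frac{dx}{(1-x)^2}$, and then integrate by parts. For every $\phi\in[\beta,1)$ this gives

$$R_t\ge\frac{Z(\beta)}{1-\beta}+\int_\beta^\phi\frac{Z(x)}{(1-x)^2}\,dx\ge\frac{F-c\phi t}{1-\phi}+ct\ln\frac{1-\beta}{1-\phi}.$$

Take $s=R_t/t$ and $\phi=1-(1-\beta)e^{-s/c}$. The last term equals $R_t$, so $F\le c\phi t$. As $N\to\infty$, this reads

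$$Km_t\le gt-t\big[s-c(1-e^{-s/c})\big]+o(1).$$

The bracket is zero for $s=0$. Otherwise it equals $s\,\omega(c/s)$, which is at least $s^2/(2\tilde c)$ by (3). Since $R_t-R_{t-1}\ge1-m_t$,

$$R_t-R_{t-1}\ge1-\frac{gt}K+\frac{R_t^2}{2\tilde cKt}-o(1). \tag{11}$$

**Step 3: a weighted sum.** Let $U(x)=4-3x+x^2$ and $w_t=U(t/j)^2$, so $w_j=4$. Summation by parts gives

$$4R_j=\sum_{t=1}^j\big[w_{t-1}(R_t-R_{t-1})-(w_{t-1}-w_t)R_t\big].$$

Substitute (11) and minimize each resulting quadratic over $R_t$. Then apply (10) and let $N\to\infty$:

$$4\big[(c-1)K+g(j+K)\big]\ge\sum_{t=1}^j\Big[w_{t-1}\Big(1-\frac{gt}K\Big)-\frac{\tilde cKt\,(w_{t-1}-w_t)^2}{2w_{t-1}}\Big].$$

Divide by $\tilde cK$, and let $K\to\infty$ with $j/K\to5\tilde c/3$. The sums converge to integrals, and

$$\int_0^1U^2\,dx=\frac{251}{30},\qquad\int_0^1xU^2\,dx=\frac{193}{60},\qquad\int_0^1x\,U'^2\,dx=\frac32 .$$

We obtain

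$$\frac{4(c-1+g)}{\tilde c}+\frac{20}3g\ \ge\ \frac53\cdot\frac{251}{30}-\frac{25}9\cdot\frac{193}{60}\,g\tilde c-3 .$$

Since $c-1=\tilde c-11/8$, multiplying by $108\tilde c$ gives

$$g\,(965\tilde c^2+720\tilde c+432)\ge750\tilde c+594 .$$

For $\tilde c\ge11/8$,

$$\frac{193}{150}\Big(\tilde c+\frac{13}{72}\Big)(750\tilde c+594)\ge965\tilde c^2+938\tilde c+137\ge965\tilde c^2+720\tilde c+432 .$$

As $\tilde c+13/72=c+5/9$, we get $g(c+5/9)\ge150/193$, which is the stated inequality.

**Step 4: the gap.** We have $\frac{e}{2(e-1)}\cdot\frac{193}{150}<1.0178$. Writing $x=c^*(\beta)$, the upper and lower bounds give

$$(c(\beta)-1)\big(c(\beta)+\tfrac13\big)\le1.0178\,(x-1)\big(x+\tfrac59\big).$$

On the other hand,

$$(1.04x-1)\big(1.04x+\tfrac13\big)-1.0178\,(x-1)\big(x+\tfrac59\big)\ge0.0638x^2-0.241x+0.232>0,$$

because the last quadratic has negative discriminant. So $c(\beta)<1.04x$. As $\beta\to0$ we have $x\to\infty$, and hence $\limsup c(\beta)/x\le\sqrt{1.0178}<1.009$. ∎

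## C Detailed Proof of Theorem 3

**(a)** Take any feasible schedule with peak $M>0$, and let $V(t)=\sum_{\tau\le t}v(\tau)\le D(t)$. For $g>0$,

$$\sum_t\big(v(t)-gD(t)\big)^+\le\sum_tv(t)\Big(1-\frac{gV(t)}M\Big)^+\le\int_0^\infty\Big(1-\frac{gV}M\Big)^+dV=\frac M{2g}. \tag{12}$$

The bound is trivial if $M=0$. Let $S$ be the shortfall of $\lambda$RS. Mark the optimum by a star and the advice by a hat. Proposition 1 and (12) give

$$S\le H^*(q_1)+\frac{M^*}{2g_1},\qquad S\le\hat H(q_2)+\frac{\hat M}{2g_2}.$$

The parameters satisfy

$$\frac{1-\beta}{q_i-\beta}=\frac{1-\beta}{2g_ip_m}=\varepsilon_{3-i},\qquad q_i-\beta+p_mg_i=\beta\varepsilon_i .$$

Call a unit's price minus $\beta$ its *excess*, where shortfall has price $1$. A schedule with total excess $X$ costs $\beta D+X+p_mM$. A unit counted in $H(q_i)$ has excess equal to $1-\beta$ or greater than $q_i-\beta$. Hence $1-\beta$ is at most $\max\{1,\varepsilon_{3-i}\}$ times its excess.

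For robustness, $\lambda$RS buys only at prices at most $q_2$, and its peak is at most $g_2D$. Therefore

$$\mathrm{ALG}\le(1+\varepsilon_2)\beta D+(1-\beta)S\le(1+\varepsilon_2)\beta D+\max\{1,\varepsilon_2\}X^*+\varepsilon_2p_mM^*\le(1+\varepsilon_2)\mathrm{OPT}.$$

Also $\mathrm{ALG}\le D+p_mg_2D$ and $\mathrm{OPT}\ge\beta D$. This gives the ratio $1/\beta+\varepsilon_2/3$.

For consistency, purchases at prices at most $q_1$ have total excess at most $(q_1-\beta)D$. Every other purchase has a price in $(q_1,q_2]$ and is no larger than the advised purchase from the same source. Those advised purchases are not counted in $\hat H(q_2)$. The peak is at most $g_1D+\hat M$. Therefore

$$\mathrm{ALG}\le(1+\varepsilon_1)\beta D+\max\{1,\varepsilon_1\}\hat X+(1+\varepsilon_1)p_m\hat M\le(1+\varepsilon_1)\mathrm{ADV}.$$

**(b)** Use the base input of Appendix B with advice $\hat v(t)=d(t)$. Its cost is $p_m+\beta n=K+\beta j$.

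Suppose instead that the demand stops after slot $t$ and the price stays at $\beta$ for $N$ more slots. Then $\mathrm{ALG}\ge p_mm_t+\beta t$, while $\mathrm{OPT}\to\beta t$ as $N\to\infty$. Robustness forces $m_t\le(\alpha-1)\beta t/p_m+o(1)$.

On the base input, the last $K$ slots of demand draw at most $Km_n$ in total. So

$$\mathrm{ALG}\ge p_mm_n+n-(1-\beta)\sum_{t\le n}v(t)\ge K+j-\frac{(\alpha-1)\beta\,j(j+1)}{2K}-o(1).$$

Consistency bounds the left side by $\gamma(K+\beta j)$. Let $N\to\infty$, and then $K\to\infty$ with $j/K\to x>0$. This gives

$$(1-\beta\gamma)x-\frac{(\alpha-1)\beta x^2}2\le\gamma-1 .$$

Maximizing over $x$ proves (b).

**(c)** To *follow* a schedule designed for $(d',p')$ on an input $(d'',p'')$, make greedy steps whose offers are that schedule's grid and local-source purchases. No such purchase grows. By Proposition 1, the shortfall grows by at most $\sum_t(d''(t)-d'(t))^+$. The cost therefore grows by at most this sum plus $\|p''-p'\|_\infty$ times the grid energy bought.

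Let $\widehat{\mathrm{OPT}}$ be the optimal cost on the forecast input. Following the true optimum on the forecast input buys at most $D$ from the grid, so

$$\widehat{\mathrm{OPT}}\le\mathrm{OPT}+\sum_t(\hat d(t)-d(t))^++D\|p-\hat p\|_\infty .$$

Let the advice follow the forecast optimum on the true input, which can be done online. It also buys at most $D$, so

$$\mathrm{ADV}\le\widehat{\mathrm{OPT}}+\sum_t(d(t)-\hat d(t))^++D\|p-\hat p\|_\infty\le\mathrm{OPT}+\eta .$$

Part (a) completes the proof. ∎
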